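# Two Messages Separate Pure Shuffled Privacy from Local Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balcer and Cheu proved that, under pure differential privacy, shuffled protocols with one message per user are no stronger than local protocols. We show that this equivalence already fails for two messages. For every fixed $m\ge 2$, and at constant privacy and accuracy, we give a pure $m$-message protocol that learns a distribution over $d$ elements from $O(d^{1+1/m})$ samples. The local model needs $\Omega(d^2)$. We also prove that every pure $m$-message protocol (one round, with the same randomizer for all users) needs $\tilde\Omega(d^{1+1/(2m-1)})$ samples, however long its messages are. For messages of $\log_2 d+O(\log\log d)$ bits, the lower bound becomes $\tilde\Omega(d^{1+1/m})$ and matches our protocol up to logarithmic factors.

## 1 Introduction

The cost of a private histogram depends on whom the users trust. In the *central model*, an analyzer holds the raw data and can learn a distribution over $d$ elements from $\Theta(d)$ samples [ASZ21]. In the *local model*, each user's message must be private on its own, and the same task takes $\Theta(d^2)$ samples [DJW13, YB18].

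The *shuffled model* [BEM+17, CSU+19] lies between the two: users randomize their own data, but the analyzer does not learn who sent which message. Balcer and Cheu [BC20] showed that this anonymity gains nothing if privacy is pure ($\delta=0$) and each user sends one message. They also gave examples on which their *proof* fails for several messages, but those examples show no gain in accuracy. Later pure protocols do beat the local model, using a number of messages that grows with the number of users [GGK+20, CY22, GKM23]. Two questions remain:

> *Up to how many messages per user does pure shuffled privacy collapse to local privacy?*
> *Past that point, what is each further message worth?*

### 1.1 Our Results

In Section 3, we show that the collapse ends at one message.

**Theorem 1.1 (Informal).** *For every $m\ge2$ and $\varepsilon,\alpha\in(0,1]$, there is an $\varepsilon$-differentially private shuffled protocol, with at most $m$ messages per user, that learns any distribution over $[d]$ to $\ell_1$ error $\alpha$ from $O\big(m^4d^{1+1/m}/(\alpha^2\varepsilon)\big)$ samples.*

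The local sample complexity is $\Theta(d^2/(\alpha^2\varepsilon^2))$, so a second message saves a factor of $\sqrt d/\varepsilon$. The main idea is to have about half of the users send $m$ identical copies of a random message. These copies give an innocent explanation for the extreme outputs that would otherwise violate pure privacy. They do not hurt accuracy, because the analyzer counts modulo $m$.

In Section 4, we show that an overhead of $d^{\Theta(1/m)}$ over the central model is necessary.

**Theorem 1.2 (Informal).** *Fix $m\ge2$ and let $\varepsilon\le1$. Consider a one-round, $\varepsilon$-differentially private shuffled protocol in which all users run the same randomizer and send at most $m$ messages. To learn distributions over $[d]$ to $\ell_1$ error $1/4$, it needs*

i. *$\Omega(d^{1+1/(2m-1)}/\log d)$ samples, whatever the length of its messages;*

ii. *$\tilde\Omega(d^{1+1/m})$ samples, if its messages have $\log_2d+O(\log\log d)$ bits.*

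For constant $\alpha$ and $\varepsilon$, our protocol meets the length condition in Part *ii* and matches that bound up to logarithmic factors. For longer messages, the exact exponent remains open. The two theorems still give an infinite hierarchy: for every fixed $m$, at constant $\varepsilon\le 1$ and small constant $\alpha$, protocols with $2m$ short messages need polynomially fewer samples than protocols with $m$ messages of any length.

### 1.2 Related Work

Table 1 compares our bounds with earlier ones.

**Table 1.** Samples needed to learn a distribution over $[d]$. We take $m\ge 2$ and $\varepsilon\le1$ to be constants and $\alpha$ to be a small constant.

| Model | Messages per user | Samples | Source |
|---|---|---|---|
| Local | 1 | $\Theta(d^2)$ | [DJW13, YB18] |
| Pure shuffled | 1 | $\Theta(d^2)$ | [BC20] |
| Pure shuffled | $m$, short | $O(d^{1+1/m})$ | Corollary 3.3 |
| Pure shuffled | $m$, short | $\tilde\Omega(d^{1+1/m})$ | Theorem 4.1 |
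| Pure shuffled | $m$, any length | $\tilde\Omega(d^{1+1/(2m-1)})$ | Theorem 4.1 |
| Pure shuffled | $O(d\log d)$ expected | $O(d)$ | [GKM23] |
| Approximate shuffled | 1 | $O(d\log(1/\delta))$ | [BBGN19] |
| Central | N/A | $\Theta(d)$ | [ASZ21] |

Ghazi et al. [GGK+20] gave the first pure shuffled protocol that beats the local model. It sums $n$ bits using $O_\varepsilon(\log n)$ messages per user. Its error was improved in [CY22, GKM23]. As far as we know, no published pure protocol with a constant number of messages beats the local model by more than a constant factor. Bitansky et al. [BEGI25] show that shuffling can compute every function with statistical security, a guarantee that corresponds to approximate privacy.

The closest lower bound is also from [GGK+20]: summing bits with error $n^{1/2-\Omega(1)}$ under pure privacy takes $\Omega_\varepsilon(\sqrt{\log n})$ bits per user. That bound says nothing once messages are long. Chen et al. [CGKM21] handle $m$ messages of any length and obtain lower bounds for selection and parity learning. Their argument applies equally to approximate privacy, under which our problem needs only one message and a nearly linear number of samples.

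We borrow several ideas. Hiding a user among data-independent messages is the *privacy blanket* of [BBGN19]. Extra messages that cancel at the analyzer appear in [GKMP20, GKM23]. Our estimator combines geometric levels [FM85] with parity sketches [MPP14]. In the lower bound, Claim 4.2 develops the repeated-input argument of [BC20] and the generating-function argument of [GGK+20]. Lemma A.1 is a second-moment calculation in the style of [MNSZ22]. The final count of information is modeled on the Katz–Trevisan bound for locally decodable codes [KT00].

## 2 Preliminaries

A *dataset* is a tuple $\vec x\in\mathcal X^n$. Two datasets are *neighbors* if they differ in one row. Logarithms written $\log$ are base 2, and $\mathrm{TV}$ denotes total variation distance.

**Definition 2.1 (Pure Differential Privacy [DMNS06]).** An algorithm $\mathcal M$ is *$\varepsilon$-differentially private* if $\Pr[\mathcal M(\vec x)\in E]\le e^\varepsilon\Pr[\mathcal M(\vec x')\in E]$ for all neighbors $\vec x,\vec x'$ and all events $E$.

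A randomly permuted list of messages carries the same information as the multiset of those messages. We therefore work with multisets and write $+$ for their union.

**Definition 2.2 (Shuffled Model [BEM+17, CSU+19]).** An *$m$-message protocol* for $n$ users consists of a randomizer $\mathcal R$ and an analyzer $\mathcal A$, both of which may depend on $n$. The randomizer maps an input to a multiset of at most $m$ messages from a countable alphabet $\mathcal Y$. Each user runs $\mathcal R$ independently, and the protocol outputs $\mathcal A(S)$, where
$$S=\mathcal R(x_1)+\dots+\mathcal R(x_n).$$
The protocol is *$\varepsilon$-differentially private* if the map $\vec x\mapsto S$ is.

We write $S_y$ for the number of copies of $y$ in $S$. Padding with a dummy symbol turns "at most $m$" into "exactly $m$" without revealing anything new. In the local model, $\mathcal R$ itself must be differentially private.

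For $\vec x\in[d]^n$, the *histogram* is the vector of frequencies $c_j=|\{i:x_i=j\}|/n$.

**Definition 2.3 (Distribution Learning).** A protocol *$\alpha$-learns distributions over $[d]$ with $n$ samples* if, for every distribution $p$ on $[d]$, given $n$ users with independent samples from $p$, it outputs $\hat p$ satisfying $\|\hat p-p\|_1\le\alpha$ with probability at least $99/100$.

We use the falling factorial $(k)_r=k(k-1)\cdots(k-r+1)$.

## 3 The Power of Repeated Messages

We first give a general way to release a small random sample of non-private reports under pure privacy. We then choose the reports so that a histogram can be estimated from the message counts modulo $m$.

### 3.1 Pure Amplification with $m$ Messages

Let $\mathcal Y$ be finite. For each input $x$, let $Q_x$ be a distribution on $\mathcal Y$, and let $\mu$ be a distribution on $\mathcal Y$ with full support. Only the first action of the randomizer in Figure 1 depends on the input.

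> **Figure 1: The randomizer $\mathcal R^{\rm rep}(x)$, with rate $\gamma\in(0,1/8]$.** Take exactly one of the following actions.
>
> 1. With probability $\gamma$, **report**: draw $y\sim Q_x$ and send it once.
> 2. With probability $\gamma$, send a **decoy**: draw $y\sim\mu$ and send it once.
> 3. With probability $1/2$, **repeat**: draw $y\sim\mu$ and send it $m$ times.
> 4. With the remaining probability, which is at least $1/4$, stay **idle** and send nothing.

For intuition, suppose that the reports for $x$ lie in a set of $\mu$-measure $1/D$, and tilt the output distribution by a factor $z$ for each message in that set. A report then has weight $\gamma z$, and a repeat in that set has weight about $z^m/D$. When $\gamma\approx\varepsilon D^{-1/m}$, we have $\gamma z\lesssim\varepsilon(1+z^m/D)$ for *every* $z\ge0$. So no tilt makes it likely that a given user reported. The next theorem makes this precise.

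**Theorem 3.1.** *Let $m\ge2$ and $\varepsilon\in(0,1]$. Suppose that $|\mathcal Y|\le K$ and that, for every $x$,*
$$\max_y \frac{Q_x(y)}{\mu(y)}\le D\qquad\text{and}\qquad\sum_y\frac{Q_x(y)}{\mu(y)}\le K.$$
*If $20\gamma D^{1/m}+4mK/n\le\varepsilon/2$, then the shuffled protocol with randomizer $\mathcal R^{\rm rep}$ is $\varepsilon$-differentially private for $n$ users.*

*Proof.* Let $\rho=4\gamma D^{1/m}$. Fix a dataset $\vec x$ and an output $S$ of positive probability. An *assignment* lists each user's action together with the symbol drawn. Let $\mathbb P$ and $\mathbb E$ refer to the distribution of the assignment conditioned on $S$. Among assignments that produce $S$, this distribution is proportional to the product of the users' prior probabilities. We will show that
$$\mathbb P[\text{user 1 reports}]\le5\rho+4mK/n\le\varepsilon/2.\tag{1}$$

This suffices. If $\vec x'$ differs from $\vec x$ in row 1, then
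$$(1-\varepsilon/2)\Pr_{\vec x}[S]\le\Pr_{\vec x}[S,\text{ user 1 does not report}]=\Pr_{\vec x'}[S,\text{ user 1 does not report}]\le\Pr_{\vec x'}[S],$$
and $(1-\varepsilon/2)^{-1}\le e^\varepsilon$. The other rows are symmetric.

Let $N_y$, $G_y$ and $J_y$ count the users who report $y$, send $y$ as a decoy, and repeat $y$, respectively. Let $N=\sum_yN_y$ and $T_y=\rho n\mu(y)$. We cover the event in (1) by three cases.

*Case 1: many reports.* Suppose that distinct users $i_1,\dots,i_m$ all report $y$. The output is unchanged if $i_1$ repeats $y$ instead and the others stay idle. Comparing prior probabilities,
$$\mathbb P[i_1,\dots,i_m\text{ report }y]\le\frac{\gamma^m\prod_{l=1}^mQ_{x_{i_l}}(y)}{(\mu(y)/2)\,4^{-(m-1)}}\;\mathbb P[i_1\text{ repeats }y]\le\rho^m\prod_{l=2}^mQ_{x_{i_l}}(y)\cdot\mathbb P[i_1\text{ repeats }y].$$
Let $\Lambda_y=\sum_iQ_{x_i}(y)$. Summing over ordered tuples gives $\mathbb E(N_y)_m\le\rho^m\Lambda_y^{m-1}\,\mathbb EJ_y$. We also have $N_y\le m+((N_y)_m)^{1/m}$, $\sum_y\Lambda_y=n$ and $\sum_yJ_y\le n$. By the inequalities of Jensen and Hölder,
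$$\mathbb EN\le mK+\rho\sum_y\Lambda_y^{1-1/m}(\mathbb EJ_y)^{1/m}\le mK+\rho n.$$
Hence $\mathbb P[N>n/2]\le2\rho+2mK/n$.

*Case 2: user 1 reports a symbol with many decoys.* Apply the same exchange to user 1 and $m-1$ users who send $y$ as a decoy. Summing over the choices of those users gives
$$\mathbb E\big[\mathbf 1\{1\text{ reports }y\}\,(G_y)_{m-1}\big]\le\rho^m(n\mu(y))^{m-1}\,\mathbb P[1\text{ repeats }y]=\rho\,T_y^{m-1}\,\mathbb P[1\text{ repeats }y].$$
If $G_y\ge T_y+m-1$, then $(G_y)_{m-1}\ge T_y^{m-1}$. Therefore
$$\sum_y\mathbb P[1\text{ reports }y,\ G_y\ge T_y+m-1]\le\rho.$$

*Case 3: few reports and few decoys.* Let $A_y$ be the event that user 1 reports $y$, $N\le n/2$ and $G_y<T_y+m-1$. Take an assignment in $A_y$ and one of the at least $n/2$ users $i$ who do not report. Give the action and symbol of user $i$ to user 1, and let user $i$ send $y$ as a decoy.

The output is unchanged, and the old assignment is $Q_{x_1}(y)/\mu(y)$ times as likely as the new one. The old assignment is determined by the new one together with $i$. Moreover, $i$ is one of fewer than $T_y+m$ users who send the decoy $y$ in the new assignment. Thus
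$$\frac n2\,\mathbb P[A_y]\le\frac{Q_{x_1}(y)}{\mu(y)}\,(T_y+m).$$
Summing over $y$ gives $\sum_y\mathbb P[A_y]\le2\rho+2mK/n$.

The three bounds add up to (1). ∎

### 3.2 An $m$-Message Protocol for Histograms

Counting modulo $m$ erases the repeats. However, the residue of a symbol is informative only if few reports land on it. We therefore give each bin several *levels* of symbols, where level $s$ is tuned to frequencies near $2^s/d$.

Let $\omega=\exp(2\pi\sqrt{-1}/m)$ and $\kappa=|1-\omega|^2\in[16/m^2,4]$. Let $L=\lceil\log d\rceil$ and $b=\lceil(200/\alpha)^2\rceil$. Set $\theta_{-1}=0$, and for $0\le s\le L$ define
$$\theta_s=\frac{2^s}{d},\qquad b_s=b(s+1)^2,\qquad q_s=\frac1{\kappa n\theta_s}.$$
The alphabet is $\mathcal Y=\{(j,s,k):j\in[d],\ 0\le s\le L,\ k\in[b_s]\}$. The analyzer uses the functions
$$\ell(p)=-\tfrac12\ln(1-\kappa p+\kappa p^2),\qquad\psi_s(c)=\exp\big(-nc\,\ell(q_s+q_s/d)-n(1-c)\,\ell(q_s/d)\big).$$

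> **Figure 2: The histogram protocol $\mathcal P^{\rm mod}$.**
>
> **Randomizer.** Run $\mathcal R^{\rm rep}$ with
> $$\gamma=\sum_{s=0}^Lb_sq_s,\qquad Q_x(j,s,k)=\mathbf 1\{j=x\}\frac{q_s}\gamma,\qquad\mu=\frac1d\sum_{x\in[d]}Q_x.$$
>
> **Analyzer.**
> 1. For each $j$ and $s$, compute $U_{j,s}=\Big|\frac1{b_s}\sum_{k=1}^{b_s}\omega^{S_{(j,s,k)}}\Big|$.
> 2. Let $\tilde c_{j,s}$ be the point $c\in[\theta_{s-1},\theta_s]$ that minimizes $|\psi_s(c)-U_{j,s}|$.
> 3. For each $j$, output $\tilde c_j=\sum_{s=0}^L(\tilde c_{j,s}-\theta_{s-1})$.

**Theorem 3.2.** *Let $d,m\ge2$ and $\alpha,\varepsilon\in(0,1]$, and suppose that*
$$n\ge n_0:=\frac{bd}\varepsilon\Big(30m^2d^{1/m}+8m(L+1)^3\Big)=O\!\left(\frac{m^4d^{1+1/m}}{\alpha^2\varepsilon}\right).$$
*Then the following hold for $\mathcal P^{\rm mod}$.*

i. *It is $\varepsilon$-differentially private.*

ii. *For every dataset and every bin $j$, $\mathbb E|\tilde c_j-c_j|\le\alpha(c_j+1/d)$. In particular, $\mathbb E\|\tilde c-c\|_1\le2\alpha$.*

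iii. *Each user sends at most $m$ messages, from an alphabet of size $O(\alpha^{-2}d\log^3d)$.*

*Proof of Parts i and iii.* We have $Q_x\le d\mu$ and $\sum_yQ_x(y)/\mu(y)=|\mathcal Y|\le bd(L+1)^3$. Since $\sum_{s\ge0}(s+1)^22^{-s}=12$,
$$\gamma\le\frac{12bd}{\kappa n}\le\frac{3m^2bd}{4n}.$$
So $n\ge n_0$ implies $20\gamma d^{1/m}+4m|\mathcal Y|/n\le\varepsilon/2$, and in particular $\gamma\le1/40$. Theorem 3.1 now applies with $D=d$ and $K=|\mathcal Y|$. The asymptotic form of $n_0$ follows from $\ln d\le3m\,d^{1/(3m)}$. ∎

*Proof of Part ii.* Fix $j$, and write $c=c_j$ and $c^+=c+1/d$.

We first bound the deviation of $U_{j,s}$. Modulo $m$, each user adds 1 to at most one count. User $i$ adds to a given symbol $y=(j,s,k)$ with probability
$$p_i=q_s(\mathbf 1\{x_i=j\}+1/d)\le2\gamma\le1/8.$$
Because $2\,\mathrm{Re}(1-\omega)=\kappa$, any two distinct symbols $y,y'$ in this bin and level satisfy
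$$|\mathbb E\,\omega^{S_y}|^2=\prod_i(1-\kappa p_i+\kappa p_i^2)=\psi_s(c)^2,\qquad\mathbb E\big[\omega^{S_y}\bar\omega^{S_{y'}}\big]=\prod_i(1-\kappa p_i)\le\psi_s(c)^2.$$
So the $b_s$ terms in $U_{j,s}$ have a common mean and nonpositive covariances. Each has variance $1-\psi_s(c)^2\le\kappa\sum_ip_i=c^+/\theta_s$. By the reverse triangle inequality,
$$\mathbb E\big(U_{j,s}-\psi_s(c)\big)^2\le\frac{\min(1,c^+/\theta_s)}{b_s}.\tag{2}$$

Next we show that Step 2 is stable. On $[0,1/8]$ we have $3\kappa/8\le\ell'\le\kappa$. Hence $\psi_s(u)=e^{-A_s-B_su}$, where $0\le A_s\le1$ and $3/8\le B_s\theta_s\le1$. So $\psi_s$ is decreasing, and on $[0,\theta_s]$ it satisfies
$$|\psi_s'|\ge\frac{3e^{-2}}{8\theta_s}\ge\frac1{20\theta_s}.$$

Let $c_{(s)}$ be the point of $[\theta_{s-1},\theta_s]$ nearest to $c$, so that $c=\sum_s(c_{(s)}-\theta_{s-1})$. Step 2 is a $20\theta_s$-Lipschitz function of $U_{j,s}$, and it maps $\psi_s(c)$ to $c_{(s)}$. Therefore
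$$|\tilde c_{j,s}-c_{(s)}|\le20\theta_s\,|U_{j,s}-\psi_s(c)|.\tag{3}$$

Consider the levels with $\theta_s\le4c^+$. Their values of $\theta_s$ sum to at most $8c^+$. By (2) and (3), their total expected error is at most $160c^+/\sqrt b$.

At every other level, $\theta_{s-1}=\theta_s/2$ and $c<\theta_s/4$. The error is zero unless $U_{j,s}<\psi_s(\theta_{s-1})$, which forces $|U_{j,s}-\psi_s(c)|\ge1/80$. So the error is always at most $1600\,\theta_s(U_{j,s}-\psi_s(c))^2$. By (2), its expectation is at most $1600c^+/b_s$. These bounds sum to at most $3200c^+/b$.

Altogether, $\mathbb E|\tilde c_j-c|\le(160/\sqrt b+3200/b)\,c^+\le\alpha c^+$. ∎

### 3.3 Application to Distribution Learning

**Corollary 3.3 (Formal version of Theorem 1.1).** *For all $d,m\ge2$ and $\alpha,\varepsilon\in(0,1]$, there is an $\varepsilon$-differentially private $m$-message protocol that $\alpha$-learns distributions over $[d]$ with $O\big(m^4d^{1+1/m}/(\alpha^2\varepsilon)\big)$ samples. Its alphabet has size $O(\alpha^{-2}d\log^3d)$.*

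*Proof.* Run $\mathcal P^{\rm mod}$ with accuracy parameter $\alpha/300$. The histogram of the sample satisfies $\mathbb E\|c-p\|_1\le\sqrt{d/n}\le\alpha/300$. So $\mathbb E\|\tilde c-p\|_1\le\alpha/100$, and Markov's inequality completes the proof. ∎

For small constant $\alpha$, two messages thus need $O(d^{3/2}/\varepsilon)$ samples, while local protocols need $\Omega(d^2/\varepsilon^2)$ [DJW13, YB18]. The simulation theorem of [BC20] therefore cannot extend to two messages, even with a polylogarithmic loss in sample complexity.

## 4 The Limits of a Constant Number of Messages

Throughout this section, $m\ge2$ is fixed. The letter $C$ denotes a constant that depends only on $m$ and may change from line to line.

**Theorem 4.1 (Formal version of Theorem 1.2).** *Let $\varepsilon\le1$ and $2\le d\le K\le\infty$. Suppose that an $\varepsilon$-differentially private $m$-message protocol with $|\mathcal Y|\le K$ can $\frac14$-learn distributions over $[d]$ with $n$ samples. Then*
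$$n\cdot\min(n,K)^{1-1/m}\ge\frac{d^2}{C\log^{3/2}d}.$$
*In particular, $n=\Omega(d^{1+1/(2m-1)}/\log d)$ for every alphabet, and $n=\tilde\Omega(d^{1+1/m})$ if $K\le d\cdot\mathrm{polylog}\,d$.*

We will construct a small random multiset $W$, independent of the data, that hides the messages of any one user. Adding $W$ to the output then leaves little information about the distribution. But $W$ is small, so adding it cannot have destroyed much information.

**Notation.** For finite multisets $c$ and $v$, let $c!=\prod_yc_y!$ and $(v)_c=\prod_y(v_y)_{c_y}$. When we sum over subsets $B\subseteq v$ or over partitions of $v$, we treat the elements of $v$ as distinguishable. Thus $v$ has $(v)_c/c!$ subsets equal to $c$.

For a nonnegative function $w$ on nonempty multisets, define
$$\|w\|=\sum_{a\ne\emptyset}\frac{w(a)}{a!},\qquad\widehat w(c)=\sum_{\text{partitions }P\text{ of }c}\ \prod_{B\in P}w(B),\qquad\widehat w(\emptyset)=1.$$
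We use two facts:
$$\widehat w(c)\,\widehat w(c')\le\widehat w(c+c'),\qquad\sum_c\frac{\widehat w(c)}{c!}=e^{\|w\|}.\tag{4}$$
The first holds because partitions of $c$ and $c'$ combine into a partition of $c+c'$. The second is the exponential formula; see (9) in Appendix A.

For a randomizer $\mathcal R$, let $f_x(c)=\mathbb E(\mathcal R(x))_c$. Every nonnegative function $\varphi$ satisfies
$$\sum_{c\ne\emptyset}\varphi(c)\frac{f_x(c)}{c!}=\mathbb E\sum_{\emptyset\ne B\subseteq\mathcal R(x)}\varphi(B).\tag{5}$$
In particular, $\|f_x\|\le2^m$.

Fix a reference input $x_0$, and let $f=f_{x_0}$ and $\nu=\widehat{nf}$. If $S^0$ is the output on $(x_0,\dots,x_0)$, then for every multiset $T$,
$$\Pr[T\subseteq S^0]\le\frac{\mathbb E(S^0)_T}{T!}\le\frac{\nu(T)}{T!}.\tag{6}$$
To see this, partition each embedded copy of $T$ by sender. A partition with $r$ blocks has at most $n^r$ choices of distinct senders, and the senders are independent.

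### 4.1 Rare Patterns Stay Rare

With one message, Balcer and Cheu show that an event of probability $u$ on input $x_0$ has probability $O(u)$ on every input. The next claim is an $m$-message counterpart. It is the only place where we use privacy.

**Claim 4.2.** *Let $\mathcal R$ be the randomizer of a 1-differentially private $m$-message protocol for $n$ users. Let $\mathcal E$ be a family of nonempty multisets, and let $M=\sum_{c\in\mathcal E}\nu(c)/c!$. Then for every input $x$,*
$$\Pr[\mathcal R(x)\text{ contains a member of }\mathcal E]^m\le CM/n.$$

*Proof.* Let $q$ be the probability in question. We may assume that $q>0$ and $M<\infty$. Draw $\mathcal R(x)$ conditioned on containing a member of $\mathcal E$, and let $\mathbf c$ be such a member, chosen by a fixed rule. Let $g(a)=\mathbb E(\mathbf c)_a$, so that $\|g\|\le2^m$. Define
$$w=(ng)^{1-1/m}(nf)^{1/m}.$$
Take independent copies $\mathbf c_1,\dots,\mathbf c_n$ of $\mathbf c$, and let $T$ be their disjoint union. We will show that $S^0$ is very unlikely to contain any typical value of $T$.

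*Step 1: a bound on $\nu(T)$.* For nonempty $B\subseteq T$, let $\xi_B=0$ if $f(B)=0$. Otherwise let
$$\xi_B=\frac{nf(B)}{\prod_{i:\,B\cap\mathbf c_i\ne\emptyset}w(B\cap\mathbf c_i)},$$
whose denominator is then positive. Let $X=\sum_B\xi_B$.

A partition $P$ of $T$ induces a partition of each $\mathbf c_i$. Hence $\prod_{B\in P}nf(B)\le\prod_{B\in P}\xi_B\cdot\prod_i\widehat w(\mathbf c_i)$. Also, $\sum_P\prod_{B\in P}\xi_B\le\prod_B(1+\xi_B)\le e^X$. Hölder's inequality gives $\widehat w\le\widehat{ng}^{\,1-1/m}\nu^{1/m}$. Combining these bounds with (4),
$$\nu(T)\le e^X\prod_i\widehat w(\mathbf c_i)\le e^X\,\widehat{ng}(T)^{1-1/m}\Big(\prod_i\nu(\mathbf c_i)\Big)^{1/m}.\tag{7}$$

*Step 2: $X$ is typically $O(n)$.* Let $\varphi=(g/f)^{1/m}$ where $f>0$, and let $\varphi=0$ elsewhere. Then $ng/w=\varphi$ wherever $w>0$. A set $B$ with $f(B)>0$ meets $r\le m$ of the $\mathbf c_i$. Each $\mathbf c_i$ has, in expectation, $g(a)/a!$ subsets equal to $a$. By independence and $\binom nr\le n^r/r!$,
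$$\mathbb EX\le n\sum_{r=1}^m\frac1{r!}\sum_{a_1,\dots,a_r\ne\emptyset}f(a_1+\dots+a_r)\prod_{l=1}^r\frac{\varphi(a_l)}{a_l!}\le n\sum_{r=1}^m\frac{\mathbb E\Phi^r}{r!},$$
where $\Phi=\sum_{\emptyset\ne B\subseteq\mathcal R(x_0)}\varphi(B)$. The second inequality uses $(v)_{a_1+\dots+a_r}\le\prod_l(v)_{a_l}$.

The sum $\Phi$ has at most $2^m$ terms. By convexity and (5),
$$\mathbb E\Phi^m\le2^{m(m-1)}\sum_{a\neq\emptyset}\varphi(a)^m\frac{f(a)}{a!}\le2^{m(m-1)}\|g\|\le2^{m^2}.$$
So $\mathbb E\Phi^r\le2^{m^2}$ for all $r\le m$, and $\mathbb EX\le An$ for $A=2^{m^2+1}$. By Markov's inequality, $X\le2An$ with probability at least $1/2$.

*Step 3: a distinguishing event.* Let $\mathcal T$ be the set of unions $c_1+\dots+c_n$ of tuples that lie in the support of $(\mathbf c_1,\dots,\mathbf c_n)$ and have $X\le2An$. Let $F$ be the event that the shuffled output contains a member of $\mathcal T$. On the dataset $(x,\dots,x)$, the event $F$ has probability at least $q^n/2$.

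To bound its probability on $(x_0,\dots,x_0)$, fix one such tuple for each $T\in\mathcal T$. Let $k_c$ be the number of times $c$ appears in that tuple. Then $T!\ge\prod_c(c!)^{k_c}k_c!$. Indeed, the left side counts all symbol-preserving permutations of $T$, and the right side counts those that map each $c_i$ onto some $c_{i'}$. The vector $(k_c)$ determines $T$, so the multinomial theorem gives
$$\sum_{T\in\mathcal T}\frac{\prod_i\nu(c_i)}{T!}\le\sum_{\sum_ck_c=n}\ \prod_{c\in\mathcal E}\frac{(\nu(c)/c!)^{k_c}}{k_c!}=\frac{M^n}{n!}\le\Big(\frac{eM}n\Big)^n.$$
By (6), (7), Hölder's inequality and (4),
$$\Pr[S^0\in F]\le e^{2An}\Big(\sum_T\frac{\widehat{ng}(T)}{T!}\Big)^{1-1/m}\Big(\frac{eM}n\Big)^{n/m}\le e^{(2A+2^m)n}\Big(\frac{eM}n\Big)^{n/m}.$$

The two datasets differ in at most $n$ rows, so pure privacy gives $q^n/2\le e^n\Pr[S^0\in F]$. Raising both sides to the power $m/n$ proves the claim. ∎

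### 4.2 A Small Blanket for Every Pure Protocol

**Claim 4.3.** *Let $\mathcal R$ be as in Claim 4.2, with $|\mathcal Y|\le K$. Let $N=\min(n,K)$ and $1\le t\le N$. There is a random multiset $W$, independent of the users, such that $\mathbb E|W|\le Ct$ and, for every input $x$,*
$$\mathrm{TV}\big(W+\mathcal R(x),\,W\big)\le\frac{CN^{1-1/m}\sqrt{\log 2N}}{t}.$$

*Proof.* For each nonempty multiset $a$, we independently put $\mathrm{Poisson}(w(a)/a!)$ copies of $a$ into $W$. The weights are as follows.

- If $N=n$, let $w=tf$.
- If $N=K<n$, let $w(y)=t(f(y)+1/K)$ on single symbols $y$, and let $w=0$ on larger multisets.

In both cases, $\mathbb E|W|\le m\|w\|\le Ct$.

Fix $x$. Let $Z$ be the largest value of $f_x(B)/\widehat w(B)$ over nonempty $B\subseteq\mathcal R(x)$. We allow $Z=\infty$, and we set $Z=0$ if $\mathcal R(x)$ is empty. A second-moment calculation, deferred to Lemma A.1, shows that for every $\tau>0$,
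$$\mathrm{TV}\big(W+\mathcal R(x),W\big)\le\Pr[Z>\tau]+\sqrt{2^m\,\mathbb E[Z\,\mathbf 1\{Z\le\tau\}]}.\tag{8}$$

It remains to bound $q(u)=\Pr[Z>u]$ for $u>0$. This is the probability that $\mathcal R(x)$ contains a member of
$$\mathcal E_u=\{c\ne\emptyset:f_x(c)>u\,\widehat w(c)\}.$$
All members of $\mathcal E_u$ have size at most $m$. By (5),
$$\sum_{c\in\mathcal E_u}\frac{\widehat w(c)}{c!}\le\frac1u\sum_{c\in\mathcal E_u}\frac{f_x(c)}{c!}\le\frac{2^mq(u)}u.$$

If $N=n$, then $\nu(c)\le(n/t)^m\,\widehat w(c)$ whenever $|c|\le m$. Claim 4.2, applied to $\mathcal E_u$, gives
$$q(u)^m\le \frac{Cn^{m-1}q(u)}{t^mu}.$$

If $N=K<n$, choose one symbol from each $c\in\mathcal E_u$, and let $\mathcal E'$ be the set of chosen symbols. For $y\in c$, we have $\widehat w(c)\ge tf(y)(t/K)^{m-1}$. Also, $\nu(y)=nf(y)$ and $c!\le m!$. Claim 4.2, applied to $\mathcal E'$, gives
$$q(u)^m\le C\sum_{y\in\mathcal E'}f(y)\le \frac{CK^{m-1}q(u)}{t^mu}.$$

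In both cases, $q(u)^{m-1}\le\tau^m/u$, where $\tau=CN^{1-1/m}/t$ and $C\ge1$. Note that $\tau\ge1/N$. We may assume that $\tau<1$, since the claim is otherwise trivial. Because $m\ge2$, every $u\le\tau$ satisfies
$$q(u)\le\tau(\tau/u)^{1/(m-1)}\le\tau^2/u.$$
Thus $q(\tau)\le\tau$, and
$$\mathbb E[Z\,\mathbf 1\{Z\le\tau\}]\le\int_0^\tau\min(1,\tau^2/u)\,du=\tau^2\big(1+\ln(1/\tau)\big)\le\tau^2(1+\ln N).$$
Substituting into (8) completes the proof. ∎

*Proof of Theorem 4.1.* We may assume that $n\le d^2$ and that $d$ is large in terms of $m$. Let $h=\lfloor d/2\rfloor$, and draw $\sigma$ uniformly from $\{0,1\}^h$. Each user $i$ draws $J_i$ uniformly from $[h]$ and holds $x_i=2J_i-\sigma_{J_i}$. So the data distribution is uniform on a set that contains one element of each pair $\{2j-1,2j\}$. Let $S$ be the shuffled output.

We first bound $I(\sigma;S)$ from below. Guess each $\sigma_j$ by comparing the two estimated probabilities in pair $j$. Every wrong guess contributes at least $1/h$ to the $\ell_1$ error. So the expected fraction of wrong guesses is at most $0.26$. By Fano's inequality and the concavity of the binary entropy $H_2$,
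$$I(\sigma;S)\ge h\big(1-H_2(0.26)\big)\ge h/6.$$
Given the $J_i$, each sample is one bit. So we also have $n\ge h/6$.

Let $t=\zeta d/\log d$ for a small constant $\zeta>0$ that depends only on $m$. Then $1\le t\le\min(n,K)$. Let $W$ be the multiset from Claim 4.3, let $\Delta$ be its bound on total variation, and let $S'=S+W$.

Changing one row moves the distribution of $S'$ by at most $2\Delta$, since $W+\mathcal R(x)$ and $W+\mathcal R(x')$ are both within $\Delta$ of $W$. Flipping $\sigma_j$ changes $n/h$ rows in expectation, so it moves the distribution of $S'$ by at most $2\Delta n/h$. The mutual information between a uniform bit and an observation is at most the total variation distance between the two conditional distributions. Since the $\sigma_j$ are independent,
$$I(\sigma;S')\le\sum_{j=1}^hI(\sigma_j;S'\mid\sigma_{-j})\le2\Delta n.$$

Given $S'$, we can describe $S$ by writing $|W|$ in unary and then naming one of at most $\binom{mn+|W|}{|W|}\le(mn+1)^{|W|}$ subsets to delete. For small enough $\zeta$,
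$$H(S\mid S')\le1+\mathbb E|W|\cdot\big(1+\log(mn+1)\big)\le Ct\log d\le h/12.$$

Combining the three bounds,
$$h/6\le I(\sigma;S)\le I(\sigma;S')+H(S\mid S')\le2\Delta n+h/12.$$
So $\Delta n\ge h/24$. Since $\Delta\le C\min(n,K)^{1-1/m}(\log d)^{3/2}/d$, the theorem follows. ∎

### 4.3 The Remaining Gap

For unrestricted alphabets, the optimal exponent of $d$ lies between $1+1/(2m-1)$ and $1+1/m$. With two messages, it lies between $4/3$ and $3/2$. We do not know its exact value.

The gap cannot be closed by lowering the exponent $m$ in Claim 4.2. To see this, take $\mathcal P^{\rm mod}$ with $\varepsilon=1$ and $n=\lceil n_0\rceil$, and let $\mathcal E$ consist of the single symbols in a bin $x\ne x_0$. Then $M/n=O(1/d)$, while $\mathcal R(x)$ contains a member of $\mathcal E$ with probability at least $\gamma=\Omega(d^{-1/m})$. In the other direction, Theorem 4.1 shows that any protocol with a smaller exponent than ours must use an alphabet of size $d^{1+\Omega(1)}$.

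## References

- [ASZ21] J. Acharya, Z. Sun, H. Zhang. Differentially private Assouad, Fano, and Le Cam. ALT 2021.
- [BBGN19] B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. CRYPTO 2019.
- [BC20] V. Balcer, A. Cheu. Separating local & shuffled differential privacy via histograms. ITC 2020.
- [BEGI25] N. Bitansky, S. Erabelli, R. Garg, Y. Ishai. Shuffling is universal: statistical additive randomized encodings for all functions. IACR ePrint 2025/1442.
- [BEM+17] A. Bittau et al. Prochlo: strong privacy for analytics in the crowd. SOSP 2017.
- [CGKM21] L. Chen, B. Ghazi, R. Kumar, P. Manurangsi. On distributed differential privacy and counting distinct elements. ITCS 2021.
- [CSU+19] A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT 2019.
- [CY22] A. Cheu, C. Yan. Pure differential privacy from secure intermediaries. TPDP 2022.
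- [DJW13] J. Duchi, M. Jordan, M. Wainwright. Local privacy and minimax bounds: sharp rates for probability estimation. NIPS 2013.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- [FM85] P. Flajolet, G. N. Martin. Probabilistic counting algorithms for data base applications. JCSS, 1985.
- [GGK+20] B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi, R. Pagh, A. Velingker. Pure differentially private summation from anonymous messages. ITC 2020.
- [GKM23] B. Ghazi, R. Kumar, P. Manurangsi. Pure-DP aggregation in the shuffle model: error-optimal and communication-efficient. arXiv:2305.17634.
- [GKMP20] B. Ghazi, R. Kumar, P. Manurangsi, R. Pagh. Private counting from anonymous messages: near-optimal accuracy with vanishing communication overhead. ICML 2020.
- [KT00] J. Katz, L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. STOC 2000.
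- [MNSZ22] E. Mossel, J. Niles-Weed, N. Sun, I. Zadik. A second moment proof of the spread lemma. arXiv, 2022.
- [MPP14] M. Mitzenmacher, R. Pagh, N. Pham. Efficient estimation for high similarities using odd sketches. WWW 2014.
- [YB18] M. Ye, A. Barg. Optimal schemes for discrete distribution estimation under locally differential privacy. IEEE Trans. Inf. Theory, 2018.

## A Hiding a Multiset in Poisson Noise

**Lemma A.1.** *Let $\|w\|<\infty$ and $\lambda_a=w(a)/a!$. Let $W=\sum_ak_a\cdot a$, where the $k_a\sim\mathrm{Poisson}(\lambda_a)$ are independent. Let $\mathcal R(x)$ be an independent random multiset of size at most $m$, and define $Z$ as in the proof of Claim 4.3. Then (8) holds for every $\tau>0$.*

*Proof.* Call the multisets $a$ with $\lambda_a>0$ *fragments*. For a finite multiset $\chi$ of fragments, write $\lambda^\chi=\prod_a\lambda_a^{\chi_a}$, and let $c(\chi)=\sum_a\chi_a\cdot a$ be its union. Grouping the partitions of $c$ by their multisets of blocks gives
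$$\sum_{\chi:\,c(\chi)=c}\frac{\lambda^\chi}{\chi!}=\frac{\widehat w(c)}{c!}.\tag{9}$$

Let $G$ be the event $Z\le\tau$. On $G$, the value $v=\mathcal R(x)$ has $\widehat w(v)>0$. Choose a partition $P$ of $v$ with probability $\prod_{B\in P}w(B)/\widehat w(v)$, and let $\eta$ be its multiset of blocks. Restricted to $G$, the distribution of $k+\eta$ has density
$$\Gamma(k)=\mathbb E_{v,\eta}\big[\mathbf 1_G\,(k)_\eta/\lambda^\eta\big]$$
with respect to the distribution of $k$. In particular, $\mathbb E\Gamma=\Pr[G]$. Taking unions maps $k$ to $W$ and $k+\eta$ to $W+\mathcal R(x)$. Therefore
$$\mathrm{TV}\big(W+\mathcal R(x),W\big)\le\mathbb E\max(1-\Gamma,0)\le\Pr[Z>\tau]+\sqrt{\mathrm{Var}\,\Gamma}.$$

A Poisson variable $Y$ with mean $\lambda$ satisfies
$$\frac{\mathbb E[(Y)_r(Y)_{r'}]}{\lambda^{r+r'}}=\sum_{j\ge0}\frac{(r)_j(r')_j}{j!\,\lambda^j}.$$
Applying this identity to each coordinate of $k$ gives
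$$\mathbb E\Gamma^2=\sum_\chi\frac{\big(\mathbb E[\mathbf 1_G(\eta)_\chi]\big)^2}{\chi!\,\lambda^\chi}.$$

Fix $\chi$, list its fragments as $a_1,\dots,a_r$, and let $c=c(\chi)$. There are $(v)_c/\prod_la_l!$ ordered lists of disjoint subsets of $v$ with these contents. Each such list consists of blocks of $P$ with probability $\prod_lw(a_l)\cdot\widehat w(v-c)/\widehat w(v)$. By (4),
$$\mathbb E[(\eta)_\chi\mid v]\le\frac{(v)_c\,\lambda^\chi}{\widehat w(c)}.$$

Let $f_G(c)=\mathbb E[\mathbf 1_G(\mathcal R(x))_c]$, which is at most $f_x(c)$. Substituting and using (9),
$$\mathbb E\Gamma^2\le\sum_{c:\,\widehat w(c)>0}\frac{f_G(c)^2}{c!\,\widehat w(c)}.$$
The term $c=\emptyset$ equals $(\mathbb E\Gamma)^2$. Hence
$$\mathrm{Var}\,\Gamma\le\sum_{c\ne\emptyset,\ \widehat w(c)>0}\frac{f_G(c)}{c!}\cdot\frac{f_x(c)}{\widehat w(c)}=\mathbb E\Big[\mathbf 1_G\sum_{\emptyset\ne B\subseteq\mathcal R(x)}\frac{f_x(B)}{\widehat w(B)}\Big]\le2^m\,\mathbb E[Z\,\mathbf 1_G].$$
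This proves (8). ∎
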